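# Random Armijo constants and the cost of smoothing in piecewise smooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much the Armijo constant can affect the number of gradient steps in a smoothing method. With a fixed constant of any value, reaching a fixed gradient tolerance can take a number of steps proportional to the smoothing parameter $\rho$, even for a convex function of two variables. We show that drawing the constant at random, by a rule that uses no information about the problem, makes this dependence polylogarithmic. Consider a standard smoothing of a possibly nonconvex piecewise $C^{1,1}$ function with a bounded level set and at most $d$ nearly active pieces at any point. The expected number of steps needed to reach gradient norm $\epsilon$ is then at most $C\epsilon^{-A}(\log\rho)^{2d-2}$. The exponent $A$ depends only on $d$ but is very large, so the gain concerns $\rho$ large relative to $1/\epsilon$. The result applies to the subproblems of the smoothing augmented Lagrangian method with piecewise smooth data, as long as the iterates and penalty parameters stay bounded.

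**Key words.** Smoothing function, Armijo line search, piecewise smooth function, augmented Lagrangian method, iteration complexity.

## 1 Introduction.

In this paper, we study the subproblems that arise when a smoothing method is applied to

$$
{\rm (P)}\qquad \min f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\ i\in\mathcal I,\qquad h_j(x)=0,\ j\in\mathcal E,
$$

where the functions are piecewise smooth and need not be convex.

Xu, Ye and Zhang [16] replace the data by smoothing functions $f_\rho,g^i_\rho,h^j_\rho$ and minimize the augmented Lagrangian

$$
G^{\lambda,c}_\rho=f_\rho+\frac1{2c}\sum_{i\in\mathcal I}\big(\max\{0,\lambda_i+cg^i_\rho\}^2-\lambda_i^2\big)+\sum_{j\in\mathcal E}\Big(\lambda_jh^j_\rho+\frac c2(h^j_\rho)^2\Big)
$$

by gradient descent with Armijo's rule [3]. For a function $F$, this is the iteration $x^{k+1}=x^k-\alpha_k\nabla F(x^k)$, where $\alpha_k$ is the largest of the trial steps $1,\beta,\beta^2,\dots$ satisfying

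$$
F(x^k-\alpha_k\nabla F(x^k))\le F(x^k)-s_k\alpha_k\|\nabla F(x^k)\|^2. \tag{1.1}
$$

They keep the Armijo constant $s_k$ fixed and recommend the unusually large value $0.8$ from experience. The standard analysis gives $O(\rho\epsilon^{-2})$ steps to reach $\|\nabla F\|\le\epsilon$, and the Armijo constant enters only the hidden factor. This suggests a question: *can the choice of the Armijo constant change the order in $\rho$?*

The usual bounds for first-order smoothing methods are linear in $\rho$, or of order $\sqrt\rho$ with momentum in the convex case (see e.g. [5, 6, 12]). Step sizes alone can also lower the exponent. Raydan and Svaiter [13] observed that random relaxation speeds up steepest descent. Altschuler and Parrilo obtained the power $0.79$ of the condition number for strongly convex functions [1], and the power $1/2$ with random steps for separable ones [2]. The former is essentially optimal for predetermined schedules [11]. All these bounds are still powers of $\rho$.

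Armijo's rule is known to be faster when the local curvature is controlled by the function value [15], but such control is not uniform in $\rho$ at a smoothed kink. On an unsmoothed kink, the gradient method with an Armijo–Wolfe search can converge to a nonstationary point [4]. Methods that combine several gradients can avoid a polynomial dependence on the smoothing radius. See [8] for weakly convex functions in low dimension, and [17] for convex and weakly convex piecewise smooth functions. We know of no polylogarithmic bound for a monotone method that uses only the current gradient and a backtracking search.

We give two answers. No fixed constant changes the worst-case order, and neither does any sequence for which the numbers $1-s_k$ have bounded ratios (Theorem 4.1). In contrast, a suitable random sequence gives a bound that is polynomial in $\log\rho$ and $1/\epsilon$ when the number of nearly active pieces is fixed (Theorem 3.1). No convexity, Clarke regularity or transversality of the kinks is required.

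The mechanism is as follows. Steps with $s_k$ very close to $1$ bring the gradient close to the shortest convex combination of the gradients of the nearby pieces. That vector is a descent direction for all these pieces, so a less demanding constant then accepts a long step. The shortest combination is Goldstein's direction [10], and alternating short and long steps goes back to the ravine method [9] (see also [7]). Here the line search produces both without computing the combination or knowing the pieces.

Section 2 describes the smoothing functions. Section 3 states the algorithm and proves the upper bound. Section 4 gives lower bounds and the application to (P).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, ${\rm co}$ is the convex hull and $\log$ is the natural logarithm.

## 2 Smoothing functions

We need a quantitative relation between a smoothing function and the pieces that it smooths.

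**Definition 2.1** Let $\Omega\subseteq\mathbb R^n$ be convex, $L\ge1$ and $\rho\ge3$. A $C^1$ function $F:\mathbb R^n\to\mathbb R$ is an *$(L,\rho)$-smoothing* on $\Omega$ of the $C^1$ pieces $\varphi_1,\dots,\varphi_m$ if the following conditions hold.

(i) On $\Omega$, the gradients of $F$ and of the $\varphi_i$ have norm at most $L$, each $\nabla\varphi_i$ is $L$-Lipschitz, and $\nabla F$ is $L\rho$-Lipschitz.

(ii) For each $x\in\Omega$ there are weights $w_i\ge0$ with sum $1$ such that

$$
\sum_i w_i|\varphi_i(x)-F(x)|\le \frac L\rho,\qquad \Big\|\nabla F(x)-\sum_iw_i\nabla\varphi_i(x)\Big\|\le\frac L\rho .
$$

We denote the set of nearly active pieces by

$$
I(x,t):=\{i:|\varphi_i(x)-F(x)|\le t\}.
$$

We say that $F$ has *multiplicity at most $d$ at level* $\nu\in(0,1]$ if $|I(x,\nu)|\le d$ for all $x\in\Omega$. This always holds with $d=m$.

Call a family $\{F_\rho:\rho\ge3\}$ *regular* on a ball $\Omega$ if each $F_\rho$ is an $(L,\rho)$-smoothing on $\Omega$, with $L$ and the pieces independent of $\rho$. A single function with a locally Lipschitz gradient forms a regular family. The usual constructions give further examples.

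**Proposition 2.1** (a) If $u^1_\rho,\dots,u^l_\rho$ are regular and $\Phi$ has a locally Lipschitz gradient, then $\Phi(u^1_\rho,\dots,u^l_\rho)$ is regular.

(b) Suppose that $\psi'$ is Lipschitz, $|\psi'|\le1$, and both $\psi(t)-|t|$ and $|t|-t\psi'(t)$ are bounded. If $u_\rho$ is regular, then so is $\psi(\rho u_\rho)/\rho$.

(c) Let $f$ be a continuous selection of finitely many functions with locally Lipschitz gradients, and let $\phi$ be a compactly supported $C^1$ density. Then $F_\rho(x)=\int f(x-z/\rho)\phi(z)\,dz$ is regular.

**Proof.** All pieces, and hence all members of a regular family, are uniformly bounded on $\Omega$. In (a) and (b), condition (i) follows from the chain rule.

For (a), take the pieces $\Phi(u^1_{i_1},\dots,u^l_{i_l})$ with the product weights. The weighted mean of $\sum_j|u^j_{i_j}-u^j_\rho|$ is $O(1/\rho)$. Replacing the arguments of $\Phi$ and $\nabla\Phi$ by $u^j_\rho$ therefore changes the weighted means by $O(1/\rho)$, which gives (ii).

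For (b), put $t=\rho u_\rho(x)$ and give the pieces $\pm u_i$ the weights $w_i(1\pm\psi'(t))/2$. Their mean gradient is $\psi'(t)\sum_i w_i\nabla u_i(x)$. Their mean distance from $\psi(t)/\rho$ is at most

$$
\sum_iw_i|u_i(x)-u_\rho(x)|+\rho^{-1}\big(\,|\psi(t)-|t||+|t|-t\psi'(t)\big)=O(1/\rho).
$$

For (c), a continuous selection of $C^1$ functions is locally Lipschitz [14]. Thus $\nabla F_\rho$ is the convolution of a locally bounded function with a $C^1$ kernel of width $O(1/\rho)$, which gives (i). Let $w_i$ be the $\phi$-measure of those $z$ for which $i$ is the first index with $f=\varphi_i$ at $x-z/\rho$. Since $\nabla f=\nabla\varphi_i$ almost everywhere on $\{f=\varphi_i\}$, condition (ii) follows. ∎

Part (b) covers the Chen–Harker–Kanzow–Smale and uniform smoothings of $|t|$ used in [16], with $1/\rho$ taken as the smoothing width. Hence expressions built from $C^{1,1}$ functions, absolute values, maxima and minima have regular smoothings.

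When $L=1$, condition (i) gives

$$
I(y,t)\subseteq I(x,t+2\|y-x\|)\qquad(x,y\in\Omega). \tag{2.1}
$$

**Lemma 2.1** Let $L=1$, $0<\delta\le1$, $\rho\ge4/\delta$ and $\tau=8/(\delta\rho)$. If $\bar x,y\in\Omega$ and $\|y-\bar x\|\le\delta/2$, then $I(y,\tau)\ne\emptyset$ and

$$
{\rm dist}\big(\nabla F(y),\ {\rm co}\{\nabla\varphi_i(\bar x):i\in I(y,\tau)\}\big)\le\delta .
$$

**Proof.** The total weight outside $I(y,\tau)$ is at most $1/(\rho\tau)=\delta/8$. Moving it to an index in $I(y,\tau)$ changes the mean gradient by at most $\delta/4$. The error in (ii) is at most $\delta/4$, and replacing $y$ by $\bar x$ adds at most $\delta/2$. ∎

## 3 Gradient method with random Armijo constants

In this section, we state the algorithm and bound its expected number of iterations. It differs from the inner loop of [16] only in the choice of $s_k$.

**Algorithm 3.1** Let $\beta,\sigma_1,\epsilon\in(0,1)$ and $x^0\in\mathbb R^n$. Set $k:=0$ and $j:=1$. All draws are independent.

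1. Draw $s'$ and $s''$ uniformly from $(\sigma_1,1)$, and $q$ uniformly from $(0,1)$.
2. (Block $j$.) Repeat the following $j$ times. If $\|\nabla F(x^k)\|\le\epsilon$, terminate. Otherwise toss a coin, setting $s_k:=s'$ with probability $q$ and $s_k:=s''$ with probability $1-q$. Compute $x^{k+1}$ by backtracking on (1.1), and set $k:=k+1$.
3. Set $j:=j+1$ and go to Step 1.

We make the following standing assumptions.

- $F$ is an $(L,\rho)$-smoothing on $\Omega$, of multiplicity at most $d$ at level $\nu$.
- $X$ is a closed set with $x^0\in X$ and $X+\mathbb B\subseteq\Omega$.
- $F(x^0)-\inf_XF\le\Delta$.

Let $N$ be the first $k$ for which $\|\nabla F(x^k)\|\le\epsilon$ or $x^k\notin X$. We say that the method *stops* at $N$. If $X$ contains the level set $\{F\le F(x^0)\}$, then the second alternative never occurs.

Dividing $F$, the pieces, $\epsilon$, $\nu$ and $\Delta$ by $L$ leaves the iterates unchanged if the trial steps are multiplied by $L$. In the proofs we therefore assume that $L=1$ and that the trial steps are $\bar\alpha\beta^l$ with $\bar\alpha\ge1$. By the descent lemma, every step up to $(1-s_k)/\rho$ passes (1.1). Hence

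$$
\alpha_k\ge\beta(1-s_k)/\rho\qquad(k<N). \tag{3.1}
$$

We need two lemmas. The first says that an almost shortest gradient is a good descent direction for all the nearby gradients.

**Lemma 3.1** Let $P\subseteq\mathbb B$ be compact and convex, let $p$ be its point of least norm, and let $0<\delta\le2^{-10}$. If $v,v'\in\mathbb B$ lie within $\delta$ of $P$ and $\|v\|\le\|p\|+4\delta$, then $v^Tv'\ge\|v\|^2-4\sqrt\delta$.

**Proof.** Both $p^Tv$ and $p^Tv'$ are at least $\|p\|^2-\delta$. Also $\|v\|^2-\|p\|^2\le8\delta$. Thus $\|v-p\|^2\le10\delta$, and

$$
v^Tv'\ge p^Tv'-\sqrt{10\delta}\ge\|v\|^2-9\delta-\sqrt{10\delta}\ge\|v\|^2-4\sqrt\delta. \qquad∎
$$

For the second lemma, keep $s',s'',q$ fixed indefinitely. An *$r$-run* from $x$ consists of the iterations performed from $x$ until the sum of their step sizes is at least $r$ or the method stops.

Given $\bar x\in X$ and a nonempty set $J\subseteq I_0:=I(\bar x,\nu)$, put

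$$
P_J={\rm co}\{\nabla\varphi_i(\bar x):i\in J\}.
$$

Let $p_J$ be the point of least norm in $P_J$, and let $\pi_J=\|p_J\|$.

**Lemma 3.2** Let $0<\eta\le1$, $0<\delta\le(\eta\epsilon^2/32)^2$ and $\rho\ge16/(\delta\nu)$. Suppose that

$$
\pi_J-\pi_I\notin(\delta,\eta]\quad\text{whenever }\emptyset\ne J\subseteq I\subseteq I_0, \tag{3.2}
$$

$$
\eta/8\le1-s'\le\eta/4,\qquad \delta/2\le1-s''\le\delta. \tag{3.3}
$$

Put

$$
r_0=\frac\beta8\min\{\delta,\nu\},\qquad Q=\Big\lceil\frac{2^{d+7}}{\beta\epsilon\delta^3}\Big\rceil,\qquad \omega=q(1-q)^Q.
$$

Then the expected number of iterations in the $r_0$-run from $\bar x$ is at most $(2Q/\omega)^d(\log\rho)^{d-1}$.

**Proof.** Let $\tau=8/(\delta\rho)$ and $M=4/\beta$. Call a triple $(x,r,I)$, with $x\in X$ and $r>0$, *admissible* if

$$
\|x-\bar x\|+Mr\le\delta/2,\qquad I(x,\tau+Mr)\subseteq I\subseteq I_0 .
$$

The triple $(\bar x,r_0,I_0)$ is admissible, and $|I_0|\le d$. For any admissible triple, (2.1) and Lemma 2.1 give

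$$
{\rm dist}(\nabla F(z),P_I)\le\delta\quad\text{whenever }\|z-x\|\le Mr/2. \tag{3.4}
$$

Let $T_l$ be the supremum of the expected length of the $r$-run from $x$ over admissible triples with $|I|\le l$, and put $T_0=0$. We shall prove that

$$
T_l\le \frac Q\omega\big(1+T_{l-1}\log\rho\big). \tag{3.5}
$$

The lemma follows from this by induction, since $\log\rho\ge1$.

Fix an admissible triple with $|I|\le l$. Below, $y$ denotes an iterate at which the run has not yet ended, and $v=\nabla F(y)$. Thus $\|y-x\|<r$ and $\epsilon<\|v\|\le1$.

*Step 1: a long step.* Call $y$ *aligned* if $\|v\|\le\pi_I+4\delta$. We claim that using $s'$ at an aligned point ends the run.

There is a trial step $\alpha\in[r,r/\beta)$. Every $z\in[y,y-\alpha v]$ satisfies $\|z-x\|\le2r/\beta=Mr/2$. By (3.3), (3.4) and Lemma 3.1,

$$
v^T\nabla F(z)\ge\|v\|^2-\eta\epsilon^2/8\ge s'\|v\|^2 .
$$

Integration along the segment shows that $\alpha$ passes (1.1). The accepted step is therefore at least $r$.

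*Step 2: decreasing quantities.* Let $\mathcal F$ be the family of nonempty sets $J\subseteq I$ with $\pi_J\le\pi_I+\delta$. It contains $I$ and has at most $2^d$ members. For each $J\in\mathcal F$, choose convex weights with $p_J=\sum_{i\in J}\mu^J_i\nabla\varphi_i(\bar x)$. Define

$$
\Gamma_J=F-\sum_{i\in J}\mu_i^J\varphi_i,\qquad \gamma=\min_{J\in\mathcal F}|\Gamma_J| .
$$

Since $J\subseteq I_0$, we have $|\Gamma_J(y)|\le\nu+\delta\le2$.

Consider a step $y^+=y-\alpha v$, taken with Armijo constant $s$, that does not end the run. Along this step, $\sum_i\mu_i^J\nabla\varphi_i$ has norm at most $\pi_J+\delta/2\le\pi_I+3\delta/2$. Using (1.1) and $s\|v\|\ge\|v\|-(1-s)$, we obtain

$$
\Gamma_J(y^+)\le\Gamma_J(y)-\alpha\|v\|\big(\|v\|-\pi_I-(1-s)-\tfrac32\delta\big).
$$

Consequently

$$
\Gamma_J(y^+)\le\Gamma_J(y)-\epsilon\delta\alpha\quad\text{for all }J\in\mathcal F \tag{3.6}
$$

in each of the following cases:

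(a) $y$ is not aligned and $s=s''$;

(b) $\|v\|\ge\pi_I+\eta-\delta$ and $s$ is either constant.

*Step 3: moves.* We divide the run into moves of two kinds. The division is used only in the analysis.

If $\gamma(y)\le2\tau$, the next move is a single iteration, called an *inner move*. Its toss is *right* if it selects $s'$ at an aligned point or $s''$ at a nonaligned point. Otherwise the toss is *wrong*.

If $\gamma(y)>2\tau$, put

$$
r'=\min\{\gamma(y)/(2M),\,r/2\},\qquad J'=I(y,\tau+Mr').
$$

The next move, called an *outer move*, is the $r'$-run from $y$. It is cut short if the original run ends first.

The set $J'$ is nonempty by Lemma 2.1. By (2.1) and $M\ge4$,

$$
J'\subseteq I(x,\tau+Mr/2+2r)\subseteq I.
$$

Also $\|y-\bar x\|+Mr'\le\|x-\bar x\|+Mr$. Hence $(y,r',J')$ is admissible.

Moreover $J'\notin\mathcal F$, since otherwise $|\Gamma_{J'}(y)|\le\tau+Mr'<\gamma(y)$. Thus $J'\ne I$, so the move has conditional expected length at most $T_{l-1}$. In particular, there are no outer moves when $|I|=1$.

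By (3.2), we also have $\pi_{J'}>\pi_I+\eta$. Applying (3.4) to $(y,r',J')$ shows that every iteration of an outer move falls under case (b).

*Step 4: epochs.* Group the moves into epochs. An epoch ends at the first wrong toss or at the end of the run. By Steps 1–3, inequality (3.6) holds at every iteration of every move of an epoch, except possibly in its last move. All the $\Gamma_J$ therefore decrease up to that last move.

An inner move that is not last uses $s''$. By (3.1) and (3.6), it lowers every $\Gamma_J$ by at least $\epsilon\beta\delta^2/(2\rho)$. At its start, some $\Gamma_J$ lies in $[-2\tau,2\tau]$. For a given $J$, this can happen at most $1+64/(\beta\epsilon\delta^3)$ times. Hence an epoch has at most $Q$ inner moves.

Next consider the outer moves that are not last. At most one has $r'=r/2$, since two such moves would end the run. At each of the others, some $J$ satisfies $|\Gamma_J(y)|=\gamma(y)\in(2\tau,2]$. The move lowers this $\Gamma_J$ by at least $\kappa|\Gamma_J(y)|$, where

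$$
\kappa=\frac{\epsilon\delta}{2M}=\frac{\beta\epsilon\delta}8.
$$

Since $1/\tau\le\rho$, for a given $J$ this happens at most $1+\kappa^{-1}\log\rho$ times with $\Gamma_J>0$. It happens at most $1+2\kappa^{-1}\log\rho$ times with $\Gamma_J<0$. The number of outer moves in an epoch is thus at most

$$
2+2^d(2+3\kappa^{-1}\log\rho)\le Q\log\rho .
$$

It follows that the conditional expected length of an epoch is at most $Q(1+T_{l-1}\log\rho)$.

Finally, a toss is right with conditional probability $1-q$ at a nonaligned point. At an aligned point it is right with conditional probability $q$, and it then ends the run. Backward induction on the number of remaining inner moves shows that an epoch has no wrong toss with conditional probability at least $q(1-q)^Q=\omega$. Such an epoch ends the run. The expected number of epochs is therefore at most $1/\omega$, which proves (3.5). ∎

**Theorem 3.1** Under the standing assumptions, Algorithm 3.1 satisfies

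$$
\mathbb E N\le C\min\big\{\rho\,\epsilon^{-2},\ \epsilon^{-A}(\log\rho)^{2d-2}\big\}.
$$

Here $A$ depends only on $d$, and $C$ depends only on $L,d,\nu,\Delta,\beta,\sigma_1$. The expected number of function evaluations satisfies the same bound with an additional factor $\log\rho$.

**Proof.** Let $B$ be the number of blocks entered before the method stops, so that $N\le B^2$. We use the following observation twice. Suppose that every block from index $j_0$ on is *successful* with conditional probability at least $p_0$, and that $n_0$ successes force the method to stop. Then $B$ is stochastically dominated by $j_0$ plus a sum of $n_0$ geometric variables with parameter $p_0$. Hence

$$
\mathbb EB^2\le2j_0^2+4n_0^2/p_0^2. \tag{3.7}
$$

For the first bound, call a block successful if $s',s''\le(1+\sigma_1)/2$. This has probability $1/4$. By (1.1) and (3.1), each iteration of such a block before $N$ lowers $F$ by at least $c_1\epsilon^2/\rho$, where $c_1=\beta\sigma_1(1-\sigma_1)/2$. We may therefore take

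$$
j_0=n_0=\Big\lfloor\sqrt{\Delta\rho/(c_1\epsilon^2)}\Big\rfloor+1
$$

in (3.7). This gives $\mathbb EB^2\le C\rho\epsilon^{-2}$.

For the second bound, define

$$
\eta_0=1-\sigma_1,\qquad \eta_{i+1}=(\eta_i\epsilon^2/32)^2,\qquad \delta_*=\eta_{3^d}.
$$

Then $1/\delta_*\le C\epsilon^{-A_0}$ with $A_0=2^{3^d+2}$. If $\rho<16/(\delta_*\nu)$, the first bound already implies the second. So assume that $\rho\ge16/(\delta_*\nu)$, and let $Q_*$ and $r_*$ be the values of $Q$ and $r_0$ for $\delta=\delta_*$.

Consider a block starting at $\bar x$. There are fewer than $3^d$ pairs $\emptyset\ne J\subseteq I\subseteq I_0$. Hence one of the $3^d$ disjoint intervals $(\eta_{i+1},\eta_i]$, $0\le i<3^d$, contains no difference $\pi_J-\pi_I$. For this $i$, condition (3.2) holds with $\eta=\eta_i$ and $\delta=\eta_{i+1}$.

The draws in Step 1 satisfy both (3.3) and $1/(2Q)\le q\le1/Q$ with probability at least

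$$
\frac\eta8\cdot\frac\delta2\cdot\frac1{2Q}\ge\frac{\delta_*^2}{32Q_*}.
$$

In that event $\omega\ge1/(8Q)$. By Lemma 3.2, the $r_0$-run from $\bar x$ then has expected length at most

$$
T_*=(16Q_*^2)^d(\log\rho)^{d-1}.
$$

By Markov's inequality, a block of length at least $2T_*$ completes this run with probability at least $1/2$.

Now call a block successful if it completes the run. In a successful block, either the method stops or $F$ falls by at least $\sigma_1\epsilon^2r_*$. Thus (3.7) applies with

$$
j_0=\lceil2T_*\rceil,\qquad p_0=\frac{\delta_*^2}{64Q_*},\qquad n_0=\Big\lfloor\frac{\Delta}{\sigma_1\epsilon^2r_*}\Big\rfloor+1 .
$$

Since $Q_*\le C\epsilon^{-4A_0}$ and $1/r_*\le C\epsilon^{-A_0}$, the second bound follows with $A=16dA_0$.

By (3.1), a line search uses at most $C(\log\rho-\log(1-s')-\log(1-s''))$ evaluations. The last two logarithms are integrable and independent of the event that the block is entered. The expected total is therefore at most $C\log\rho\cdot\mathbb EB^2$. ∎

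The constant $C$ does not otherwise depend on the dimension or the total number of pieces. We have not tried to optimize $A$, and the value above is far too large for a practical estimate.

For affine pieces, the blocks are unnecessary.

**Corollary 3.1** Suppose that the pieces are affine, and that they and $L,d,\nu,\Delta,\epsilon$ are fixed as $\rho\to\infty$. Take $s'$ sufficiently close to $1$, then $s''$ sufficiently close to $1$, and any $q\in(0,1)$. If these three parameters are kept fixed, then $\mathbb EN=O((\log\rho)^{d-1})$.

**Proof.** The finitely many numbers $\pi_J$ do not depend on $\bar x$. Choose $s'$ so that $\eta=4(1-s')\le1$ is smaller than every positive difference between them. Choose $s''$ so that $\delta=1-s''\le(\eta\epsilon^2/32)^2$. For large $\rho$, Lemma 3.2 then applies at every $\bar x\in X$. The method stops within $1+\Delta/(s'\epsilon^2r_0)$ consecutive $r_0$-runs. ∎

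## 4 Applications and examples

We first show that the Armijo constant has to vary widely. We then return to problem (P).

### 4.1 Examples giving lower bounds

Define the uniform smoothing of $|u|$ by

$$
\psi_\rho(u)=\begin{cases}\rho u^2/2+1/(2\rho),&|u|\le1/\rho,\\ |u|,&|u|>1/\rho.\end{cases}
$$

For $b\in(0,1)$, consider

$$
F(u,z)=\psi_\rho(u)+b\,\psi_4(z). \tag{4.1}
$$

This function is convex and coercive. It is a $(4,\rho)$-smoothing on $\mathbb R^2$ of the two pieces $\pm u+b\psi_4(z)$. By Theorem 3.1, Algorithm 3.1 reaches any fixed tolerance in $O(\log^2\rho)$ expected iterations, uniformly over bounded sets of starting points.

**Theorem 4.1** Let $\beta,\delta\in(0,1)$ and $\Lambda\ge1$. Put

$$
T=2+\frac{2\Lambda}{\beta\delta^2},\qquad Y=T\sqrt{2/\delta},\qquad b=\frac1{2TY}.
$$

Suppose that $\rho\ge2T$ and that none of the numbers $\rho\beta^l$ lies in $(1-\delta,1+\delta)\cup(2,2+\delta)$. Let $s_k\in(0,1)$ be any sequence with $1-s_k\le\Lambda(1-s_j)$ for all $j,k$. Then the iteration (1.1) for (4.1), started at $(b/\rho,1)$, satisfies

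$$
\|\nabla F(x^k)\|\ge b\quad\text{for all }k\le\rho .
$$

**Proof.** Put $\theta=\inf_k2(1-s_k)$ and $y_*=\delta\sqrt{\beta\theta/2}$. Write $x^k=(u_k,z_k)$ and $y_k=\rho|u_k|/b$. We show by induction that, for $k\le\rho$,

$$
y_*\le y_k\le Y,\qquad z_k\ge1-k/(2\rho).
$$

This holds for $k=0$. It implies the assertion, because the second component of the gradient is then $b$.

Write $t=\rho\alpha$. For $t\le2T$, the trial point has $|u|\le2TYb/\rho=1/\rho$ and $z\ge1/4$. In this region $F$ is quadratic in $u$ and linear in $z$, so (1.1) is equivalent to

$$
t\le\bar t:=2(1-s_k)(1+y_k^{-2}).
$$

We have $\bar t\le2+\Lambda\theta/y_*^2=T$. Since $F$ is convex, the steps that pass (1.1) form an interval, so all $t>\bar t$ fail. The accepted value therefore lies in $(\beta\bar t,\bar t\,]$, and $y_{k+1}=|1-t|y_k$.

If $y_k^2\le\beta\theta/2$, then $t>2$ and $y_{k+1}\ge y_k$. Otherwise $y_{k+1}\ge\delta y_k\ge y_*$. This proves the lower bound on $y_{k+1}$.

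If $t\le2$, then $y_{k+1}\le y_k$. Otherwise $2+\delta\le t\le2(1+y_k^{-2})$, so $y_k\le\sqrt{2/\delta}$ and $y_{k+1}\le Ty_k\le Y$. This proves the upper bound.

Finally, $z_k-z_{k+1}\le Tb/\rho\le1/(2\rho)$. ∎

For fixed $\beta$, the excluded values of $\rho$ have logarithmic density $O(\delta)$. With $\Lambda=1$, one function defeats every fixed Armijo constant, even a constant chosen as a function of $\rho$. With $\Lambda=1/(1-\bar s)$, the theorem covers every deterministic, random or adaptive choice of constants in $(0,\bar s]$, where $\bar s<1$.

Some growth with $\rho$ is unavoidable for any choice of the constants.

**Example 4.1** Let $F=\psi_\rho$ on $\mathbb R$ and $\epsilon<1$. Until it enters $[-1/\rho,1/\rho]$, the iterate moves by steps $\pm\beta^l$. If the method terminates within $K$ iterations, then $x^0$ lies within $(K+1)/\rho$ of a sum of at most $K$ such steps, each of size at least $1/\rho$. There are at most $(C\log\rho)^K$ such sums. For $K=\lfloor\log\rho/(2\log\log\rho)\rfloor$, these starting points form a set of measure at most $\rho^{-1/2+o(1)}$. Thus most $x^0\in[0,1]$ require more than $K$ iterations.

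### 4.2 Applications to the augmented Lagrangian method

In the method of [16], the multipliers used in $G^{\lambda,c}_\rho$ lie in a fixed box. The penalty parameter is nondecreasing, and $\rho$ is multiplied by a factor $\sigma>1$ at each outer iteration. We replace the inner loop by Algorithm 3.1 with a fixed tolerance $\epsilon$, restarted at each outer iteration.

**Corollary 4.1** Let $X$ be a closed ball containing the initial point, let $\rho_0\ge3$, and fix $\bar c>0$. Suppose that the smoothing families of all the data of (P) are regular on $X+\mathbb B$. Let $m$ be the product of their numbers of pieces. Count gradient steps until an iterate leaves $X$ or the penalty parameter exceeds $\bar c$. Then the expected number of steps in the first $K$ outer iterations is $O(K^{2m-1})$.

**Proof.** The function $G^{\lambda,c}_\rho$ is the composition of the smoothed data with an outer function whose gradient is Lipschitz. On bounded sets, this gradient and its Lipschitz constant are bounded uniformly for $\lambda$ in the box and $c\in[c_0,\bar c]$, where $c_0$ is the initial penalty parameter.

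By the proof of Proposition 2.1(a), every subproblem is an $(L,\rho)$-smoothing of $m$ pieces, with the same $L$. Apply Theorem 3.1 with $d=m$, $\nu=1$ and $\Delta=L\,{\rm diam}X$. Outer iteration $k$ has $\rho=\rho_0\sigma^k$, so it takes $O((k+1)^{2m-2})$ expected steps. Summing over $k$ completes the proof. ∎

The standard estimate for the same count is $O(\sigma^K)$. For instance, the constrained nonsmooth Rosenbrock problem in [16, Example 4.2] contains two absolute values. There $m=4$, and the corollary gives $O(K^7)$.

The fixed tolerance matters. The inner test in [16] uses $\epsilon$ proportional to $1/\rho$, and under that coupling Theorem 3.1 gives only the standard bound. We have also not treated the integral entropy smoothing of a lower level value function, since such a value function need not have finitely many smooth pieces.

## References

[1] J.M. Altschuler and P.A. Parrilo, Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule, J. ACM 72 (2025).

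[2] J.M. Altschuler and P.A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[3] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, Pacific J. Math. 16 (1966), 1–3.

[4] A. Asl and M.L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, Optim. Methods Softw. 35 (2020), 223–242.

[5] A. Böhm and S.J. Wright, Variable smoothing for weakly convex composite functions, J. Optim. Theory Appl. 188 (2021), 628–649.

[6] X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, Math. Program. 134 (2012), 71–99.

[7] D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, preprint, 2024.

[8] D. Davis, D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan and G. Ye, A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, NeurIPS, 2022.

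[9] I.M. Gelfand and M.L. Tsetlin, The principle of nonlocal search in automatic optimization systems, Dokl. Akad. Nauk SSSR 137 (1961), 295–298.

[10] A.A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program. 13 (1977), 14–22.

[11] K. Liu and Y. Ye, Silver rate is (almost) optimal for gradient descent: The strongly convex case, arXiv:2609.26873.

[12] Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127–152.

[13] M. Raydan and B.F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, Comput. Optim. Appl. 21 (2002), 155–167.

[14] S. Scholtes, Introduction to Piecewise Differentiable Equations, Springer, 2012.

[15] S. Vaswani and R. Babanezhad, Armijo line-search can make (stochastic) gradient descent provably faster, arXiv:2503.00229.

[16] M. Xu, J.J. Ye and L. Zhang, Smoothing augmented Lagrangian method for nonsmooth constrained optimization problems, J. Global Optim. 62 (2015), 675–694.

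[17] Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces, preprint, 2025.
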